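# A hybrid extragradient algorithm with an order-optimal number of split evaluations for every bounded linear operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finitely many pseudomonotone equilibrium problems of Lipschitz type together with a split common fixed-point problem in Hilbert spaces. The mappings are multivalued, demicontractive and closed at zero, and they satisfy the endpoint condition. We replace the inertial step in the hybrid extragradient algorithm of Arfat et al. by a centering step. If a solution exists, the algorithm converges strongly, under explicit parameter conditions, to the solution nearest to the starting point. Given a bound $r$ on the distance to that solution, it reaches split residual $\delta$ within a number of evaluations of the split mappings that depends only on $r/\delta$ and the singular numbers of the linear operator $\Theta$. For every bounded $\Theta$, this number is worst-case optimal up to absolute constants, even among randomized algorithms. It is $o(\delta^{-2})$ for compact $\Theta$, of order $\delta^{-2/(1+2a)}$ for singular values of order $m^{-a}$, and logarithmic for finite rank. The cost of the auxiliary convex programs is not counted.

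**Mathematics Subject Classification:** 47H10; 47J25; 65Y20; 90C33

**Keywords:** Hybrid extragradient algorithm; Equilibrium problem; Split fixed-point problem; Strong convergence; Oracle complexity

## 1 Introduction

In many inverse problems, both an unknown vector and its image under a bounded linear operator $\Theta$ are constrained. The split common fixed-point problem (SCFPP) of Censor and Segal [4] describes both constraints by fixed-point sets. Moudafi [13] treated demicontractive mappings, Cui and Wang [6] avoided the use of $\|\Theta\|$ in the step size, and Jailoka and Suantai [11] treated multivalued mappings.

The equilibrium problem (EP) in the form of Blum and Oettli [3] contains optimization problems and variational inequalities. Quoc, Muu and Nguyen [16] solved pseudomonotone EPs by an extragradient method, and hybrid versions with fixed-point constraints followed [1, 9]. In 2024, Arfat, Kumam, Khan, Seangwattana and Iqbal [2, Theorem 3.1] combined these ideas with inertia and the shrinking projection method [18]. They proved strong convergence, without a rate, to a common solution of the EPs and the SCFPP.

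The telescoping estimates behind [6, 13] give split residual $\delta$ after $O(\|\Theta\|^2r^2/\delta^2)$ evaluations, where $r$ bounds the distance to a solution. Rates in norm for hybrid methods are available under regularity of the constraints [15]. These estimates do not use the fact that $\Theta$ is compact in most inverse problems. Conjugate gradient methods do profit from decaying singular values [7, Chap. 7], but that theory concerns linear equations.

It is therefore natural to ask for the true cost of the problem of [2] for a given $\Theta$. We keep the problem and the conclusion of [2, Theorem 3.1], modify the algorithm, and obtain after $O(n)$ iterations the split residual
$$
\frac{r\,h_n(\Theta)}{\sqrt n}\qquad\text{instead of}\qquad\frac{r\,\|\Theta\|}{\sqrt n}.
$$
Here $h_n(\Theta)\le\|\Theta\|$ is an entropy-type number defined in (2.5). No error bound is assumed. We also prove a matching lower bound on the number of evaluations for each individual $\Theta$. To our knowledge, neither bound was previously known for the SCFPP.

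The centering step draws on several sources. Its progress estimate adapts the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [19], which was applied to finite-dimensional fixed-point problems in [10]. Its objective is the Gaussian relative entropy used for classification in [5], and log-determinant estimates of a similar form occur in online prediction [12]. A different bridge between subgradient and ellipsoid methods is given in [17]. The lower bound is set in the oracle model of Nemirovsky and Yudin [14].

Section 2 collects the assumptions and two auxiliary estimates. Section 3 contains the algorithm, its convergence analysis and the lower bound. Section 4 evaluates the bounds and compares them with the algorithm of [2].

## 2 Preliminaries

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $\mathcal K\subseteq\mathcal H_1$ be nonempty, closed and convex, and let $\Theta:\mathcal H_1\to\mathcal H_2$ be bounded and linear. We write $\log_+t=\max\{0,\log t\}$ and $(a\otimes a)x=\langle a,x\rangle a$. The metric projection onto a nonempty closed convex set $C$ satisfies
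$$
\|z-P_Cv\|^2\le\|z-v\|^2-\|P_Cv-v\|^2,\qquad z\in C. \tag{2.1}
$$

Let $T$ be a mapping on a Hilbert space with nonempty closed bounded values, and let $\mathcal D$ be the Hausdorff metric. For $\kappa\in[0,1)$, the mapping $T$ is *$\kappa$-demicontractive* if $\operatorname{Fix}(T)\ne\emptyset$ and
$$
\mathcal D(Tx,Tp)^2\le\|x-p\|^2+\kappa\,d(x,Tx)^2\quad\text{for all }x\text{ and all }p\in\operatorname{Fix}(T).
$$
It satisfies the *endpoint condition* if $Tp=\{p\}$ for $p\in\operatorname{Fix}(T)$. These two properties give $\|t-p\|^2\le\|x-p\|^2+\kappa\|x-t\|^2$ for $t\in Tx$, that is,
$$
2\langle x-t,x-p\rangle\ge(1-\kappa)\|x-t\|^2. \tag{2.2}
$$
We call $T$ *closed at zero* if $x_n\to x$ and $d(x_n,Tx_n)\to0$ imply $x\in Tx$.

**Assumption 2.1** There are $d_1,d_2>0$ such that each of the bifunctions $g=g_i:\mathcal H_1\times\mathcal K\to\mathbb R$, $i=1,\dots,M$, satisfies:

- (A1) $g(x,y)\ge0$ implies $g(y,x)\le0$, for $x,y\in\mathcal K$;
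- (A2) $g(x,y)+g(y,z)\ge g(x,z)-d_1\|x-y\|^2-d_2\|y-z\|^2$, for $x\in\mathcal H_1$ and $y,z\in\mathcal K$;
- (A3) $g(\cdot,y)$ is norm upper semicontinuous on $\mathcal K$, for $y\in\mathcal K$;
- (A4) $g(x,\cdot)$ is convex and lower semicontinuous, for $x\in\mathcal H_1$.

For $j=1,\dots,N$, the mapping $T_j$ on $\mathcal H_1$ is $\kappa$-demicontractive and the mapping $S_j$ on $\mathcal H_2$ is $\tilde\kappa$-demicontractive. All these mappings satisfy the endpoint condition and are closed at zero.

The proof in [2] also uses the endpoint condition, through [2, Lemma 2.3]. The weak continuity and demiclosedness assumed there imply (A3) and closedness at zero. This relaxation is a familiar benefit of shrinking projections, and we do not claim it as new.

Put $EP(g)=\{x\in\mathcal K:g(x,y)\ge0\text{ for all }y\in\mathcal K\}$. The problem is to find a point of
$$
\Gamma=\Big\{x\in\bigcap_{i=1}^MEP(g_i)\cap\bigcap_{j=1}^N\operatorname{Fix}(T_j):\ \Theta x\in\bigcap_{j=1}^N\operatorname{Fix}(S_j)\Big\}.
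$$

Fix $0<\vartheta<\min\{1/(2d_1),1/(2d_2)\}$, put $\omega=(1-2\vartheta d_1)^{1/2}$, and define the extragradient points
$$
U_ib=\operatorname*{argmin}_{y\in\mathcal K}\Big\{\vartheta g_i(b,y)+\tfrac12\|b-y\|^2\Big\},\qquad
W_ib=\operatorname*{argmin}_{y\in\mathcal K}\Big\{\vartheta g_i(U_ib,y)+\tfrac12\|b-y\|^2\Big\}.
$$
We call $x$ an *$(\varepsilon,\delta)$-solution* if, for all $i$ and $j$,
$$
\omega\|x-U_ix\|\le\varepsilon,\qquad
\frac{1-\kappa}2\,d(x,T_jx)\le\varepsilon,\qquad
\frac{1-\tilde\kappa}2\,d(\Theta x,S_j\Theta x)\le\delta. \tag{2.3}
$$
The maximum over $j$ of the last left-hand side is the *split residual*. A *split evaluation* is an evaluation of $S_1,\dots,S_N$ at one point.

The *singular numbers* of $\Theta$ are
$$
\sigma_m=\sup_{V\subseteq\mathcal H_2,\ \dim V=m}\ \min_{f\in V,\ \|f\|=1}\|\Theta^*f\|,
$$
with $\sigma_m=0$ if $m>\dim\mathcal H_2$. They are nonincreasing, $\sigma_1=\|\Theta\|$, and for compact $\Theta$ they are the usual singular values. For $\rho>0$, define
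$$
\mathcal N_\Theta(\rho)=\min\Big\{n\in\{1,2,\dots\}:\ \sum_{m\ge1}\log_+\frac{\rho^2\sigma_m^2}{n}\le n\Big\}. \tag{2.4}
$$
The inequality in (2.4) holds when $n\ge\rho^2\|\Theta\|^2$, and it persists when $n$ increases. The sum is the supremum over $m\ge0$ of $\sum_{i\le m}\log(\rho^2\sigma_i^2/n)$. Hence
$$
\mathcal N_\Theta(\rho)\le n\iff\rho\,h_n(\Theta)\le\sqrt n,\qquad
h_n(\Theta):=\sup_{m\ge1}\big(e^{-n/2}\sigma_1\cdots\sigma_m\big)^{1/m}. \tag{2.5}
$$
For compact $\Theta$, the number $h_n(\Theta)$ is, up to an absolute factor, the least radius with which $\lfloor e^{n/2}\rfloor$ balls cover the image of the unit ball [8]. The proofs do not use this interpretation.

The first lemma is the standard extragradient estimate [16], in the form that we need.

**Lemma 2.2** *Let $b\in\mathcal H_1$, $u=U_ib$ and $w=W_ib$. Then*
$$
2\vartheta g_i(u,y)\ge\|w-y\|^2-\|b-y\|^2+\omega^2\|b-u\|^2,\qquad y\in\mathcal K. \tag{2.6}
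$$
*In particular, $\|u-w\|\le\|b-u\|$, and $\|w-p\|^2+\omega^2\|b-u\|^2\le\|b-p\|^2$ for $p\in EP(g_i)$.*

*Proof* Write $g=g_i$. The optimality conditions give
$$
\vartheta\big(g(b,w)-g(b,u)\big)\ge\langle b-u,w-u\rangle,\qquad
\vartheta\big(g(u,y)-g(u,w)\big)\ge\langle b-w,y-w\rangle.
$$
Together with (A2) at $(b,u,w)$, they yield
$$
2\vartheta g(u,y)\ge\|w-y\|^2-\|b-y\|^2+(1-2\vartheta d_1)\|b-u\|^2+(1-2\vartheta d_2)\|u-w\|^2.
$$
This implies (2.6). By (A1), $g(u,u)\le0$ and $g(u,p)\le0$. Taking $y=u$ and $y=p$ gives the other claims. ∎

**Lemma 2.3** *Let $f_1,\dots,f_n\in\mathcal H_2$ be unit vectors, let $a_l=\Theta^*f_l$, and let $c>0$. Then*
$$
\log\det\Big(\mathrm{Id}+c^2\sum_{l=1}^na_l\otimes a_l\Big)\le\frac n{16}+\sum_{m\ge1}\log_+(16c^2\sigma_m^2).
$$

*Proof* On $V=\operatorname{span}\{f_l\}$, let $F=\sum_lf_l\otimes f_l$, so that $\operatorname{tr}F=n$. Let $E$ be the compression of $\Theta\Theta^*$ to $V$. By the Courant–Fischer theorem, its eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ satisfy $\gamma_m\le\sigma_m^2$.

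Let $\hat E$ have the same eigenvectors as $E$, with eigenvalues $\max\{1,16c^2\gamma_m\}$. Then $\hat E\succeq\mathrm{Id}$ and $c^2E\preceq\hat E/16$. Since $\det(\mathrm{Id}+XY)=\det(\mathrm{Id}+YX)$, the determinant in the statement equals $\det(\mathrm{Id}+c^2F^{1/2}EF^{1/2})$. It is therefore at most
$$
\det\big(\mathrm{Id}+\tfrac1{16}\hat EF\big)
=\det\hat E\,\det\big(\hat E^{-1}+\tfrac1{16}F\big)
\le\det\hat E\,\det\big(\mathrm{Id}+\tfrac1{16}F\big)
\le e^{n/16}\det\hat E.
$$
Taking logarithms proves the lemma. ∎

## 3 Algorithm and convergence analysis

Let $\mathcal B$ be the set of positive definite self-adjoint operators $B$ on $\mathcal H_1$ such that $B-\mathrm{Id}$ has finite rank. For a starting point $v_1$ and $\tau>0$, put
$$
J_\tau(x,B)=\frac{\|x-v_1\|^2}{\tau^2}+\operatorname{tr}(B-\mathrm{Id})-\log\det B,\qquad(x,B)\in\mathcal H_1\times\mathcal B.
$$
Since $t-1\ge\log t$, we have $J_\tau(x,B)\ge\|x-v_1\|^2/\tau^2$. The pair $(x,B)$ describes the ellipsoid $\{x+\tau B^{1/2}z:\|z\|\le1\}$. A small value of $J_\tau$ means that this ellipsoid is close to the ball of radius $\tau$ about $v_1$.

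---

**Algorithm 1** Centered hybrid extragradient algorithm

**Initialization:** Choose $v_1\in\mathcal H_1$ and positive sequences $(\varepsilon_s)$, $(\delta_s)$, $(\tau_s)$. Set $C_1=\mathcal H_1$, $k=s=1$, $I=\emptyset$ and $\ell=+\infty$. The index $k$ counts iterations and $s$ counts stages.

**Step 1.** Let $\mathcal F_k$ consist of the pairs $(x,B)\in C_k\times\mathcal B$ with
$$
\|x-v_1\|^2\le\ell,\qquad \tau_s\langle Ba_l,a_l\rangle^{1/2}\le\langle a_l,b_l-x\rangle\quad(l\in I).
$$
Choose $(b_k,B_k)\in\mathcal F_k$ such that
$$
J_{\tau_s}(b_k,B_k)\le\inf_{\mathcal F_k}J_{\tau_s}+\tfrac1{10}\min\{1,\varepsilon_s^2/\tau_s^2\}.
$$

**Step 2.** Compute $u_k^i=U_ib_k$ and $w_k^i=W_ib_k$, and take any $t_k^j\in T_jb_k$. Let $D_k$ be the set of $z\in C_k$ such that, for all $i$ and $j$,
$$
\|w_k^i-z\|^2+\omega^2\|b_k-u_k^i\|^2\le\|b_k-z\|^2,\qquad
2\langle b_k-t_k^j,b_k-z\rangle\ge(1-\kappa)\|b_k-t_k^j\|^2.
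$$
Put $\rho_k=\max_{i,j}\big\{\omega\|b_k-u_k^i\|,\ \frac{1-\kappa}2\|b_k-t_k^j\|\big\}$.

**Step 3.** If $\rho_k\le\varepsilon_s$, take any point from each set $S_j(\Theta b_k)$, let $y_k$ be one of these points farthest from $\Theta b_k$, and put $\tilde\rho_k=\frac{1-\tilde\kappa}2\|\Theta b_k-y_k\|$. There are three cases.

- (a) If $\rho_k>\varepsilon_s$, set $C_{k+1}=D_k$.
- (b) If $\rho_k\le\varepsilon_s$ and $\tilde\rho_k>\delta_s$, add $k$ to $I$ and set
$$
a_k=\Theta^*\frac{\Theta b_k-y_k}{\|\Theta b_k-y_k\|},\qquad C_{k+1}=\{z\in D_k:\langle a_k,b_k-z\rangle\ge\tilde\rho_k\}.
$$
- (c) If $\rho_k\le\varepsilon_s$ and $\tilde\rho_k\le\delta_s$, set $C_{k+1}=D_k$, $x_s=b_k$ and $\ell=\|b_k-v_1\|^2-\tau_s^2$.

**Step 4.** Compute $v_{k+1}=P_{C_{k+1}}v_1$. If $\|v_{k+1}-v_1\|^2>\ell$, stage $s$ ends with the current $x_s$ as its output; in that case increase $s$ by one and reset $I=\emptyset$, $\ell=+\infty$. Increase $k$ by one and return to Step 1.

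---

When $I=\emptyset$, the exact minimizer in Step 1 is $(v_k,\mathrm{Id})$, which gives the usual shrinking projection point. In general, $b_k$ takes the place of the inertial point of [2].

**Theorem 3.1** *Let Assumption 2.1 hold, let $\Gamma\neq\emptyset$, and put $R=d(v_1,\Gamma)$. Suppose that:*

- (C1) *$\varepsilon_s\to0$, $\delta_s\to0$ and $\tau_s\to0$;*
- (C2) *$\displaystyle\Lambda_s:=\frac{R^2}{\tau_s^2}+\sum_{m\ge1}\log_+\frac{16\tau_s^2\sigma_m^2}{\delta_s^2}<\infty$ for every $s$.*

*Then Algorithm 1 is well defined and has the following properties.*

1. *Stage $s$ uses at most $18\Lambda_s+2$ split evaluations and ends after at most $18\Lambda_s+2+5\Lambda_s\tau_s^2/\varepsilon_s^2$ iterations.*
2. *Its output $x_s$ is an $(\varepsilon_s,\delta_s)$-solution with $\|x_s-v_1\|^2\le R^2+\tau_s^2$.*
3. *Both $(v_k)$ and $(x_s)$ converge strongly to $P_\Gamma v_1$, the unique point of $\Gamma$ nearest to $v_1$.*

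Condition (C2) is automatic if $\Theta$ is compact or if $4\tau_s\|\Theta\|\le\delta_s$. Condition (C1) is used only for the third assertion. The proof rests on the next lemma, whose constant does not depend on the dimension.

**Lemma 3.2** *Let $C\subseteq\mathcal H_1$ be convex, and let $\mathcal F$ be the set of $(x,B)\in C\times\mathcal B$ satisfying finitely many constraints $\tau\langle Ba_l,a_l\rangle^{1/2}\le\langle a_l,b_l-x\rangle$. For $(x,B),(x',B')\in\mathcal F$, put*
$$
\Delta=\tfrac12\big(J_\tau(x,B)+J_\tau(x',B')\big)-\inf_{\mathcal F}J_\tau.
$$
*Then $\Delta\ge\|x-x'\|^2/(4\tau^2)$. If some $a\ne0$ satisfies $\tau\langle B'a,a\rangle^{1/2}\le\langle a,x-x'\rangle$, then also $\Delta\ge\log(9/8)$.*

*Proof* Take a nonzero finite-dimensional subspace containing $x-x'$, all $a_l$, the ranges of $B-\mathrm{Id}$ and $B'-\mathrm{Id}$, and $a$ if it is given. We work with operators on this subspace and extend them by the identity. Put
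$$
G=B^{1/2},\qquad Q=(G^{-1}B'G^{-1})^{1/2},\qquad \bar x=\frac{x+x'}2,\qquad h=\frac{x-x'}{2\tau}.
$$
Then $B'=GQ^2G$. Let $\mu>0$ be the least eigenvalue of $Q$. With $\beta_l=\langle a_l,b_l-x\rangle$ and $\beta_l'=\langle a_l,b_l-x'\rangle$, feasibility says that
$$
\tau\|Ga_l\|\le\beta_l,\qquad\tau\|QGa_l\|\le\beta_l'. \tag{3.1}
$$
We also use the identities
$$
\frac{\|\bar x-v_1\|^2}{\tau^2}=\frac{\|x-v_1\|^2+\|x'-v_1\|^2}{2\tau^2}-\|h\|^2,\qquad
\log\det(GQG)=\frac{\log\det B+\log\det B'}2. \tag{3.2}
$$

First consider $\bar B=\frac14G(\mathrm{Id}+Q)^2G$. By (3.1) and the triangle inequality, $(\bar x,\bar B)\in\mathcal F$. Since $\frac14(\mathrm{Id}+Q)^2\preceq\frac12(\mathrm{Id}+Q^2)$, we have $\operatorname{tr}\bar B\le\frac12(\operatorname{tr}B+\operatorname{tr}B')$. The quotient $\det\bar B/\det(GQG)$ is the product of the numbers $(1+\nu)^2/(4\nu)\ge1$ over the eigenvalues $\nu$ of $Q$. Thus (3.2) gives
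$$
\Delta\ge\|h\|^2+\log\frac{(1+\mu)^2}{4\mu}. \tag{3.3}
$$
This proves the first assertion, and the second one when $\mu\le\frac12$.

Next consider $\hat B=GQG+h\otimes h$. By (3.1),
$$
\tau^2\langle\hat Ba_l,a_l\rangle\le\beta_l\beta_l'+\frac{(\beta_l-\beta_l')^2}4=\Big(\frac{\beta_l+\beta_l'}2\Big)^2,
$$
so $(\bar x,\hat B)\in\mathcal F$. Since $Q\preceq\frac12(\mathrm{Id}+Q^2)$, we have $\operatorname{tr}\hat B\le\frac12(\operatorname{tr}B+\operatorname{tr}B')+\|h\|^2$. The term $\|h\|^2$ cancels against the one in (3.2). The rank-one determinant formula now gives
$$
\Delta\ge\log\big(1+\langle(GQG)^{-1}h,h\rangle\big).
$$
The hypothesis on $a$ reads $\langle a,h\rangle\ge\frac12\|QGa\|$. By the Cauchy–Schwarz inequality and $Q^2\succeq\mu Q$,
$$
\langle(GQG)^{-1}h,h\rangle\ge\frac{\langle a,h\rangle^2}{\langle GQGa,a\rangle}\ge\frac{\|QGa\|^2}{4\langle QGa,Ga\rangle}\ge\frac\mu4.
$$
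Hence $\Delta\ge\log(9/8)$ when $\mu\ge\frac12$ as well. ∎

*Proof of Theorem 3.1* **Step 1.** *The algorithm is well defined.*

The inequalities defining the sets $C_k$ are affine in $z$, so these sets are closed and convex. By Lemma 2.2 and (2.2), every $p\in\Gamma$ satisfies the inequalities defining $D_k$. In case (b), (2.2) applied at $\Theta b_k$ gives $\langle a_k,b_k-p\rangle\ge\tilde\rho_k>0$. In particular, $a_k\ne0$. Inductively,
$$
\Gamma\subseteq C_k,\qquad\|v_k-v_1\|\le R.
$$

Fix an iteration $k$ of stage $s$, and omit the index $s$. Let $I$ and $\ell$ have their values at the start of this iteration. The stopping test ensures that $\|v_k-v_1\|^2\le\ell$. Put
$$
B=\Big(\mathrm{Id}+\frac{\tau^2}{\delta^2}\sum_{l\in I}a_l\otimes a_l\Big)^{-1}.
$$
For $l\in I$, we have $B\preceq(\mathrm{Id}+\tau^2\delta^{-2}a_l\otimes a_l)^{-1}$ and $v_k\in C_{l+1}$. Therefore
$$
\tau\langle Ba_l,a_l\rangle^{1/2}\le\delta\le\langle a_l,b_l-v_k\rangle.
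$$
Thus $(v_k,B)\in\mathcal F_k$, and $(b_k,B_k)$ can be chosen. Since $B\preceq\mathrm{Id}$, Lemma 2.3 also gives
$$
0\le J_k^*:=\inf_{\mathcal F_k}J_\tau\le\Lambda+\frac{|I|}{16}. \tag{3.4}
$$

**Step 2.** *Every stage ends within the stated bounds.*

Suppose that iterations $k$ and $k+1$ belong to the same stage. Then $\mathcal F_{k+1}\subseteq\mathcal F_k$, so $J_{k+1}^*\ge J_k^*$. Apply Lemma 3.2 in $\mathcal F_k$ to $(b_k,B_k)$ and an arbitrary $(x',B')\in\mathcal F_{k+1}$. The choice of $(b_k,B_k)$ gives
$$
J_\tau(x',B')\ge J_k^*+2\Delta-\tfrac1{10}\min\{1,\varepsilon^2/\tau^2\}.
$$

In case (a), the inclusion $x'\in D_k$ implies $\|b_k-x'\|\ge\rho_k>\varepsilon$. Hence
$$
J_{k+1}^*\ge J_k^*+\frac{2\varepsilon^2}{5\tau^2}.
$$
In case (b), the second assertion of the lemma applies with $a=a_k$. Hence
$$
J_{k+1}^*\ge J_k^*+2\log\frac98-\frac1{10}\ge J_k^*+\frac18.
$$

Let $n_a,n_b,n_c$ count the iterations of types (a), (b), (c) that precede iteration $k$ in its stage. Then $n_b=|I|$, and (3.4) gives
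$$
\frac{2\varepsilon^2}{5\tau^2}\,n_a+\frac{n_b}8\le J_k^*\le\Lambda+\frac{n_b}{16}.
$$
Consequently,
$$
n_b\le16\Lambda,\qquad J_k^*\le2\Lambda,\qquad n_a\le5\Lambda\tau^2/\varepsilon^2.
$$

If $n_c\ge1$, the first point $b$ of type (c) satisfies $\|b-v_1\|^2\le\tau^2(2\Lambda+\frac1{10})$. It sets $\ell=\|b-v_1\|^2-\tau^2$, and each later iteration of type (c) lowers $\ell$ by at least $\tau^2$. At the start of iteration $k$ we have $\ell\ge0$, so $n_c\le2\Lambda+\frac1{10}$.

These bounds hold at every iteration of the stage, so the stage ends. Only types (b) and (c) use a split evaluation. Adding the last iteration proves assertion 1.

A stage can end only when $\ell$ is finite. Its output therefore comes from an iteration $k(s)$ of type (c), and it satisfies (2.3). If $k'(s)$ is the last iteration of the stage, the stopping test gives
$$
\|x_s-v_1\|^2<\|v_{k'(s)+1}-v_1\|^2+\tau_s^2\le R^2+\tau_s^2. \tag{3.5}
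$$
This proves assertion 2.

**Step 3.** *The sequences $(v_k)$ and $(x_s)$ have a common strong limit.*

For $m\ge k$ we have $v_m\in C_k$, so (2.1) gives
$$
\|v_m-v_k\|^2\le\|v_m-v_1\|^2-\|v_k-v_1\|^2.
$$
The sequence $(\|v_k-v_1\|)$ is thus nondecreasing and bounded, and $(v_k)$ is Cauchy. Let $\bar v$ be its limit. Since $x_s\in C_{k(s)}$, (2.1), (3.5) and (C1) yield
$$
\|x_s-v_{k(s)}\|^2\le\tau_s^2+\|v_{k'(s)+1}-v_1\|^2-\|v_{k(s)}-v_1\|^2\to0.
$$
Hence $x_s\to\bar v$.

**Step 4.** *The limit is $P_\Gamma v_1$.*

By (2.3), (C1) and closedness at zero, $\bar v\in\operatorname{Fix}(T_j)$ and $\Theta\bar v\in\operatorname{Fix}(S_j)$ for all $j$. Also $U_ix_s\to\bar v$, so $\bar v\in\mathcal K$, and $W_ix_s\to\bar v$ by Lemma 2.2. For $y\in\mathcal K$, (A3) and (2.6) give
$$
g_i(\bar v,y)\ge\limsup_{s\to\infty}g_i(U_ix_s,y)\ge0.
$$
Thus $\bar v\in\Gamma$. Finally, for $p\in\Gamma\subseteq C_k$, passing to the limit in (2.1) gives $\|p-\bar v\|^2\le\|p-v_1\|^2-\|\bar v-v_1\|^2$. Hence $\bar v$ is the unique nearest point. ∎

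Balancing the two terms of $\Lambda_s$ gives the announced rate.

**Corollary 3.3** *Let Assumption 2.1 hold, let $\Gamma\ne\emptyset$, and let $r>0$ satisfy $r\ge d(v_1,\Gamma)$.*

1. *If $n\ge\mathcal N_\Theta(r/\delta)$, a stage with parameters $\varepsilon$, $\delta$ and $\tau=r/(4\sqrt n)$ returns an $(\varepsilon,\delta)$-solution. It uses at most $308n$ split evaluations and at most $308n+6r^2/\varepsilon^2$ iterations.*
2. *Let $\Theta\neq0$. For $n=2^s$, choose*
$$
\varepsilon_s=\frac r{\sqrt n},\qquad\delta_s=\frac{r\,h_n(\Theta)}{\sqrt n},\qquad\tau_s=\frac r{4\sqrt n}.
$$
*Then $x_s\to P_\Gamma v_1$ strongly, and $x_s$ is an $(\varepsilon_s,\delta_s)$-solution obtained after at most $628n$ iterations in total.*

*Proof* In the first case, (2.4) gives $\Lambda\le16n+n$, and hence $5\Lambda\tau^2\le6r^2$. Apply Theorem 3.1. In the second case, (C1) holds because $0<h_n(\Theta)\le\|\Theta\|$. By (2.5) and the first part, stage $s$ has at most $314\cdot2^s$ iterations. Sum over the stages. ∎

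The bound on split evaluations in the first part does not depend on $\varepsilon$. In the second part, (C1) and (C2) hold for every $r>0$, so strong convergence does not require a correct guess of the distance.

**Corollary 3.4** *Let $A_i:\mathcal H_1\to\mathcal H_1$ be $L$-Lipschitz and pseudomonotone on $\mathcal K$, and let $0<\vartheta<1/L$. Then Theorem 3.1 and Corollary 3.3 hold, under their remaining hypotheses, with $EP(g_i)$ replaced by the solution set of the variational inequality for $A_i$ on $\mathcal K$, and with*
$$
U_ib=P_{\mathcal K}(b-\vartheta A_ib),\qquad W_ib=P_{\mathcal K}(b-\vartheta A_iU_ib).
$$

*Proof* The bifunctions $g_i(x,y)=\langle A_ix,y-x\rangle$ satisfy (A1)–(A4) with $d_1=d_2=L/2$. ∎

We now prove optimality. In the next theorem, an algorithm may know $\Theta$, $r$, $\kappa$ and $\tilde\kappa$, use randomness, and compute without restriction. It learns about the mappings only by evaluating them at adaptively chosen points.

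**Theorem 3.5** *Fix a bounded linear operator $\Theta$, constants $\kappa,\tilde\kappa\in[0,1)$, and $r,\varepsilon,\delta>0$. Let $\mathcal K=\mathcal H_1$ and $v_1=0$. Suppose that an algorithm returns an $(\varepsilon,\delta)$-solution with probability at least $\frac12$ for every problem satisfying Assumption 2.1 with $d(0,\Gamma)\le r$.*

1. *If it always uses at most $q$ split evaluations, then $q\ge\mathcal N_\Theta(r/\delta)/80-2$.*
2. *If $\dim\mathcal H_1=\infty$ and it always evaluates the mappings $T_j$ at no more than $q$ points, then $q\ge r^2/(80\varepsilon^2)-2$.*

*Both bounds already hold for $g_i=0$ and single-valued mappings such that $\mathrm{Id}-T_j$ and $\mathrm{Id}-S_j$ are demiclosed at zero.*

*Proof* **Step 1.** *A grid of possible solutions.*

For the first assertion we may assume $\mathcal N_\Theta(r/\delta)>160$. Put $n=\mathcal N_\Theta(r/\delta)-1$ and $\alpha_i=r\sigma_i/(\delta\sqrt n)$. By (2.4),
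$$
\sum_{i\ge1}\log_+\alpha_i>\frac n2. \tag{3.6}
$$
Let $m\ge1$ be the smaller of $\lfloor n/40\rfloor$ and the number of indices with $\alpha_i>1$.

For each $i\le m$, choose an $i$-dimensional subspace of $\mathcal H_2$ on which $\|\Theta^*f\|^2\ge\frac9{10}\sigma_i^2\|f\|^2$. Compress $\Theta\Theta^*$ to the sum of these subspaces, and let $f_1,\dots,f_m$ be orthonormal eigenvectors for its $m$ largest eigenvalues, in decreasing order. The vectors $\Theta^*f_i$ are then orthogonal, and $\gamma_i:=\|\Theta^*f_i\|^2\ge\frac9{10}\sigma_i^2$.

Let $Z_i$ be the arithmetic progression with $\lceil4\alpha_i\rceil$ terms and spacing $3\delta$ that is symmetric about zero. Then $Z_i\subseteq[-6\delta\alpha_i,6\delta\alpha_i]$. For $c\in Z=Z_1\times\dots\times Z_m$, put
$$
p_c=\sum_{i=1}^m\frac{c_i}{\gamma_i}\,\Theta^*f_i.
$$
We have $\langle\Theta p_c,f_i\rangle=c_i$ and $\|p_c\|^2\le40mr^2/n\le r^2$. Moreover,
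$$
|Z|\ge4^m\alpha_1\cdots\alpha_m\ge2^{m+\lfloor n/40\rfloor}. \tag{3.7}
$$
The last inequality is immediate if $m=\lfloor n/40\rfloor$. Otherwise it follows from (3.6), which gives $\alpha_1\cdots\alpha_m>e^{n/2}$.

**Step 2.** *The mappings.*

Put $\delta'=5\delta/4$. For $c\in Z$ and $y\in\mathcal H_2$, let $i(y)$ be the first $i\le m$ with $|\langle y,f_i\rangle-c_i|\ge\delta'$. If there is none, put $i(y)=m+1$. Define
$$
S^cy=\begin{cases}
y-\dfrac{2\delta'}{1-\tilde\kappa}\operatorname{sign}\big(\langle y,f_i\rangle-c_i\big)f_i,& i=i(y)\le m,\\[2mm]
\Theta p_c,& i(y)=m+1.
\end{cases}
$$
Then $\operatorname{Fix}(S^c)=\{\Theta p_c\}$, and in both cases
$$
2\langle y-S^cy,y-\Theta p_c\rangle\ge(1-\tilde\kappa)\|y-S^cy\|^2.
$$
Thus $S^c$ is $\tilde\kappa$-demicontractive. If $\|y_l-S^cy_l\|\to0$, then eventually $S^cy_l=\Theta p_c$, so $y_l\to\Theta p_c$. Hence $\mathrm{Id}-S^c$ is demiclosed at zero.

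Take $g_i=0$, $T_j=\mathrm{Id}$ and $S_j=S^c$. Then $p_c\in\Gamma$. Since $\delta'>\delta$, every $(\varepsilon,\delta)$-solution $x$ satisfies $i(\Theta x)=m+1$.

**Step 3.** *Counting the successful runs.*

Fix the random choices of the algorithm. We may assume that it makes exactly $q$ queries $y_1,\dots,y_q$. Append $y_{q+1}=\Theta x$, where $x$ is its output. Put $l_0=1$ and $l_t=\max\{l_{t-1},i(y_t)\}$. The *code* of the run consists of $l_1,\dots,l_{q+1}$ and the $q+1$ signs in the definition of $S^cy_t$, with sign $+$ when $i(y_t)=m+1$. Since $(l_t)$ is nondecreasing, the number of codes is at most
$$
2^{q+1}\binom{q+1+m}{m}\le2^{2q+2+m}.
$$

We show by induction on $t$ that the code determines the first $t$ answers and all $c_i$ with $i<l_t$. The earlier answers determine $y_t$. If $|\langle y_t,f_i\rangle-c_i|\ge\delta'$ for some $i<l_{t-1}$, the known coordinates determine $i(y_t)$. Otherwise $i(y_t)=l_t$. For $i<i(y_t)$, the number $c_i$ is the only element of $Z_i$ within $\delta'$ of $\langle y_t,f_i\rangle$, because $2\delta'<3\delta$. The answer is now determined by $i(y_t)$ and the sign if $i(y_t)\le m$, and by the fully known $c$ otherwise. This completes the induction.

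A successful run has $l_{q+1}=m+1$, so its code determines $c$. By (3.7), the run therefore succeeds for at most a fraction $2^{2q+2-\lfloor n/40\rfloor}$ of the points of $Z$. Averaging over the random choices gives
$$
2q+3\ge\Big\lfloor\frac n{40}\Big\rfloor\ge\frac{\mathcal N_\Theta(r/\delta)}{40}-1.
$$
This proves the first assertion.

For the second, take $S_j=\mathrm{Id}$ and construct $T_j$ in the same way, with $(\mathrm{Id},\varepsilon,\kappa)$ in place of $(\Theta,\delta,\tilde\kappa)$. All singular numbers of the identity on an infinite-dimensional space equal one, so $\mathcal N_{\mathrm{Id}}(r/\varepsilon)=\lceil r^2/\varepsilon^2\rceil$. ∎

Thus, with $n=\mathcal N_\Theta(r/\delta)$, the number of split evaluations in Corollary 3.3(1) is optimal up to absolute constants. If $\dim\mathcal H_1=\infty$, so is the number of iterations.

**Remark 3.6** The singular numbers need not be known to compute an $(\varepsilon,\delta)$-solution. Given $r\ge R$, try $n=1,2,4,\dots$ in Corollary 3.3(1), and abandon a trial when it would exceed either bound stated there. A trial succeeds at the latest for the first such $n\ge\mathcal N_\Theta(r/\delta)$. The total number of split evaluations is at most $1232\,\mathcal N_\Theta(r/\delta)$. The term $6r^2/\varepsilon^2$ in the iteration bound is incurred once per trial.

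**Remark 3.7** Step 1 reduces to a finite-dimensional convex program. Let $V$ be the span of the normals of the half-spaces defining $C_k$. Project $x$ onto $v_1+V$, and replace $B$ by its compression to $V$, extended by the identity. This preserves feasibility and, by Fischer's determinant inequality, does not increase $J_\tau$. The resulting program is convex in $(x,B^{1/2})$ and requires no new evaluation of the data. It is, however, more expensive than a projection.

## 4 Numerical illustration and results

The figures in this section are proved bounds, not simulation results.

Put $\phi(t)=\sum_m\log_+(t^2\sigma_m^2)$, so that the inequality in (2.4) reads $\phi(\rho/\sqrt n)\le n$. The function $\phi$ is finite everywhere if $\Theta$ is compact, and it is infinite for large $t$ otherwise. In the last three rows of Table 1, it has order $t^{1/a}$, $\log^2t$ and $\log t$, respectively. Solving for $n$ gives the table.

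**Table 1** Optimal number of split evaluations for fixed $\Theta\ne0$, as $\rho=r/\delta\to\infty$

| Operator | $\mathcal N_\Theta(\rho)$ |
|---|---|
| Not compact | $\asymp\rho^2$ |
| Compact | $o(\rho^2)$ |
| $\sigma_m\asymp m^{-a}$, $a>0$ | $\asymp\rho^{2/(1+2a)}$ |
| $\sigma_m\asymp e^{-am}$, $a>0$ | $\asymp\log^2\rho$ |
| Finite rank | $\asymp\log\rho$ |

The next example shows that the gain from compactness cannot be obtained by a sharper analysis of the algorithm of [2].

**Example 4.1** Let $\Theta$ be compact and of infinite rank, and let $e$ be a unit vector with $\Theta^*\Theta e=\sigma_m^2e$. Take $\mathcal K=\mathcal H_1$, $g_i=0$, $T_j=\mathrm{Id}$, $S_j\equiv\{r\Theta e\}$ and $\kappa=\tilde\kappa=0$. Run [2, Algorithm 1] from $v_0=v_1=0$, with step size $0<\lambda<\|\Theta\|^{-2}$ and inertial parameters $0\le\xi_k\le\xi<1$.

All its points lie on $\mathbb Re$, and we identify them with scalars. Put $\gamma=\lambda\sigma_m^2$. As long as $b_k<r$,
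$$
b_k=v_k+\xi_k(v_k-v_{k-1}),\qquad z_k=b_k+\gamma(r-b_k),\qquad v_{k+1}=\frac{b_k+z_k}2.
$$
By induction, $0\le v_{k+1}-v_k\le\eta:=\gamma r/(2(1-\xi))$. Hence $v_k\le b_k\le z_k\le(k+1)\eta$.

For $\delta=\sigma_mr/4$, a point $x$ of this line has split residual at most $\delta$ only if $x\ge r/2$. That algorithm therefore needs at least
$$
\frac{1-\xi}{\gamma}-1\ \ge\ \frac{(1-\xi)\|\Theta\|^2r^2}{16\,\delta^2}-1
$$
iterations. Along these values of $\delta$, its cost is of order at least $\delta^{-2}$, however fast the singular values decay.

Now let $\sigma_i=1/i$ and $\xi=\frac12$. With $l=\lfloor t\rfloor$, we have $\phi(t)=2\log(t^l/l!)\le2t$, so $\mathcal N_\Theta(\rho)\le\lceil(2\rho)^{2/3}\rceil$. Here $\rho=4m$, and Corollary 3.3 gives Table 2.

**Table 2** Split evaluations for $\sigma_i=1/i$

| $r/\delta$ | Algorithm of [2] on Example 4.1 | Algorithm 1, tuned as in Corollary 3.3(1), on every problem with $R\le r$ |
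|---|---|---|
| $4\cdot10^3$ | more than $4.9\cdot10^5$ | at most $1.232\cdot10^5$ |
| $4\cdot10^6$ | more than $4.9\cdot10^{11}$ | at most $1.232\cdot10^7$ |
| $4\cdot10^9$ | more than $4.9\cdot10^{17}$ | at most $1.232\cdot10^9$ |

## 5 Conclusions

Under Assumption 2.1, the centered algorithm retains the strong convergence of [2, Theorem 3.1] for solvable problems. Given a bound $r$ on the distance to a solution, it also attains the worst-case number of split evaluations, which is $\mathcal N_\Theta(r/\delta)$ up to absolute constants for every bounded linear operator $\Theta$.

The rates concern residuals rather than the distance to the solution. The lower bound concerns evaluations of demicontractive mappings. It does not settle the optimal number of applications of $\Theta$ and $\Theta^*$, or the cost for smaller classes such as nonexpansive mappings. It would also be useful to find a cheaper update with the progress guarantee of Lemma 3.2.
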